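\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Sharp Normal Approximation for Greenwood's Formula\\ under Arbitrary Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greenwood's variance estimator factors as \(\widehat G_n(t)=\widehat S_n(t)^2\widehat H_n(t)\), where \(\widehat S_n\) is the Kaplan--Meier estimator. Rodenkirchen (2026) proved a central limit theorem for \(n\widehat H_n(t)\) at a fixed time, assuming absolutely continuous event times and a positive at-risk probability.

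We determine the exact order of the error in this normal approximation. The Kolmogorov distance lies between \(cL\) and \(CL\), where \(L\) is an explicit integral and \(c,C\) are universal constants. This holds for every sample size, every time \(t\le\infty\), and every distribution for which the asymptotic variance is positive and finite. Ties are allowed, and the at-risk probability may vanish. Thus \(L\to0\) is necessary and sufficient for the central limit theorem, even when the time and the distribution change with \(n\).

For a fixed distribution, one integral decides whether a \(\sqrt n\) central limit theorem holds, and when it holds it is uniform in time. For \(\widehat G_n(t)\) itself we obtain a universal Berry--Esseen bound and a necessary and sufficient condition for asymptotic normality.
\end{abstract}

\section{Introduction}

Standard errors for the Kaplan--Meier estimator \(\widehat S_n\) \cite{KM} are usually computed from Greenwood's formula \cite{Greenwood},
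\[
\widehat G_n(t)=\widehat S_n(t)^2\widehat H_n(t),
\qquad
\widehat H_n(t)=\sum_{t_j\le t}\frac{d_j}{n_j(n_j-d_j)},
\]
in which \(d_j\) of the \(n_j\) subjects at risk fail at time \(t_j\). Following Rodenkirchen \cite{R1}, we call \(\widehat H_n\) the Greenwood component and put \(\widetilde H_n=n\widehat H_n\) and \(\widetilde G_n=n\widehat G_n\).

The main result of \cite{R1}, Theorem~7, states that \(\sqrt n\{\widetilde H_n(t)-h(t)\}\) is asymptotically linear with limit \(\mathcal N\{0,v_H(t)\}\). There \(h(t)=\int_0^t\lambda/y\), where \(\lambda\) is the hazard and \(y\) the at-risk probability. The distribution and the time are fixed, \(y(t)>0\), and ties are excluded. No rate is given, and the extensions to ties and to uniformity in time are left open. A companion paper \cite{R2} estimates the variance of \(\widehat G_n(t)\) under the same assumptions.

Much more is known about \(\widehat S_n\). Its weak convergence is due to Breslow and Crowley \cite{BC} and Gill \cite{Gill80,Gill83}, and \cite{Gill80} also contains the consistency of \(\widetilde H_n\). Stute \cite{Stute} proved a central limit theorem for Kaplan--Meier integrals, and Chang and Rao \cite{CR} gave a Berry--Esseen bound. Cs\"org\H{o} \cite{Csorgo} and Gin\'e and Guillou \cite{GG} obtained approximations reaching into the right tail. We shall treat \(\widetilde H_n\) as a linear rank statistic, a class studied in \cite{CSav,Hajek,Huskova}; its score function \(u^{-2}\), however, is not integrable. Upper bounds for general nonlinear statistics are due to van Zwet \cite{vZ}, Friedrich \cite{Friedrich}, and Chen and Shao \cite{CS}. Lower bounds were developed by Rozovskii \cite{Roz} and Hall and Barbour \cite{HB} for sums, and by Hall and Wang \cite{HW} for Student's statistic. We know of no earlier two-sided bound, or necessary and sufficient condition for normality, for Greenwood's formula.

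Our main result, Theorem~\ref{thm:main}, is
\[
cL\le\sup_z\left|P\left\{\frac{\sqrt n\{\widetilde H_n(t)-h(t)\}}{\sqrt{v_H(t)}}\le z\right\}-\Phi(z)\right|\le CL,
\]
with universal constants \(0<c<C<\infty\). When a hazard exists,
\[
L=\frac1{I_4}\int_0^t\frac{\lambda(s)}{y(s)^3}\min\left\{1,\frac1{y(s)^2\sqrt{nI_4}}\right\}ds,
\qquad
I_4=\int_0^t\frac{\lambda(s)}{y(s)^3}\,ds.
\]
The general definitions, given below, allow arbitrary ties, and the only condition on the distribution is \(0<I_4<\infty\). In the setting of \cite{R1}, with \(h(t)>0\), the error is therefore of order exactly \(n^{-1/2}\).

The lower bound is the delicate part. The quantity \(L\) is a truncated Lyapunov ratio, and such ratios are not lower bounds in general, because skewness can cancel. Here there are two regimes. In the first, the fluctuations come from sparse failures, whose contributions all have the same sign. In the second, the fluctuations of the risk set matter as well. They may cancel the skewness, but they also create a positive bias of order \(L\).

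Section~2 gives an exact rank representation that absorbs the ties. Section~3 proves the two-sided bound and derives the exact condition for the \(\sqrt n\) limit theorem, together with its uniform version. Section~4 treats \(\widetilde G_n\). The appendices contain the moment calculations and a check in the uncensored case.

\section{Setup, Assumptions, and Rank Representation}

\subsection{Setup and Notation}

The observations are \(Z_i=(X_i,\Delta_i)\in[0,\infty]\times\{0,1\}\), \(1\le i\le n\), where \(\Delta_i=1\) indicates a failure. For a generic observation \(Z=(X,\Delta)\) put
\[
y(s)=P(X\ge s),\qquad \nu(ds)=P(X\in ds,\Delta=1),\qquad y_+(s)=y(s)-\nu\{s\}.
\]
For \(t\in[0,\infty]\) the population quantities are
\[
h(t)=\int_{[0,t]}\frac{d\nu}{y\,y_+},
\qquad
S(t)=\prod_{[0,t]}\Bigl(1-\frac{d\nu}{y}\Bigr).
\]
Under independent censoring with \(y(t)>0\), the product integral \(S(t)\) is the survival probability. Independence of the censoring plays no other role.

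Let \(\mathcal D_n(t)\) be the event that \(n_j>d_j\) at all failure times \(t_j\le t\). As in \cite{R1}, we set \(\widehat H_n(t)=0\) outside this event. We often omit the argument \(t\). The letters \(c,C\) denote positive universal constants that may change from line to line, and a bar denotes a sample mean.

\subsection{Regularity Conditions}

Unless stated otherwise, we assume the following.
\begin{enumerate}
\item[(B1)] \textbf{Sampling.} The \(Z_i\) are i.i.d.
\item[(B2)] \textbf{Positive finite variance.}
\[
0<I_4:=\int_{[0,t]}\frac{y^2+yy_++y_+^2}{3y^3y_+^3}\,d\nu<\infty.
\]
\end{enumerate}
Lemma~\ref{lem:moments} shows that \(v_H\) is comparable to \(I_4\). The assumptions of \cite{R1} imply \(I_4<\infty\). If \(I_4=0\), then almost surely no failure is observed by time \(t\), and \(\widetilde H_n=h=0\).

\subsection{Greenwood's Formula as a Rank Statistic}

Let \(\Theta\) be uniform on \((0,1)\) and independent of \(Z\). Write \(\nu^c(ds)=P(X\in ds,\Delta=0)\), and define
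\[
U=\begin{cases}y(X)-\Theta\,\nu\{X\},&\Delta=1,\\ y_+(X)-\Theta\,\nu^c\{X\},&\Delta=0,\end{cases}
\qquad \delta=\one\{X\le t,\ \Delta=1\}.
\]
Given \(X=s\), the variable \(U\) is uniform between \(P(X>s)\) and \(P(X\ge s)\). It is thus a randomized probability integral transform \cite{Rusch}, and is uniform on \((0,1)\). Breaking ties by randomization is a familiar device for the Kaplan--Meier estimator; see \cite{MR}. Put
\[
p(u)=P(\delta=1\mid U=u),\qquad I_q=\int_0^1\frac{p(u)}{u^q}\,du,\qquad J_q(u)=\int_u^1\frac{p(v)}{v^{q+1}}\,dv.
\]
For \(f\ge0\), the definition of \(U\) gives
\begin{equation}\label{eq:dictionary}
\int_0^1f(u)p(u)\,du=\int_{[0,t]}\int_0^1f\bigl(y(s)-\theta\nu\{s\}\bigr)\,d\theta\,\nu(ds).
\end{equation}
Hence \(I_1=-\log S\), \(I_2=h\), and \(I_4\) is the integral in (B2).

Construct \((U_i,\delta_i)\) in this way, independently for each subject. Let \(B_i=\#\{j:U_j<U_i\}\), and for \(q=1,2\) define
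\[
\widehat I_q=\frac1n\sum_{i=1}^n\delta_i\,a_q(B_i),\qquad
a_q(b)=n\int_{b/n}^{(b+1)/n}\frac{du}{u^q}\quad(b\ge1),\qquad a_q(0)=n^q.
\]

\begin{lemma}[Rank representation]\label{lem:rank}
Almost surely, \(\mathcal D_n\) occurs if and only if the subject with \(B_i=0\) has \(\delta_i=0\). On \(\mathcal D_n\),
\[
\widetilde H_n=\widehat I_2,\qquad \widehat S_n=\exp(-\widehat I_1).
\]
In particular, each of \(\widetilde H_n\) and \(\widetilde G_n\) takes at most \(2^n\) values.
\end{lemma}

\begin{proof}
The \(U_i\) are almost surely distinct. Listing them in decreasing order lists the subjects by increasing time, with failures before censorings at equal times. The failures at \(t_j\) therefore have \(B_i=n_j-d_j,\dots,n_j-1\). This gives the first claim. On \(\mathcal D_n\) they contribute \(\int_{(n_j-d_j)/n}^{n_j/n}u^{-q}\,du\) to \(\widehat I_q\). The integral is \(nd_j/\{n_j(n_j-d_j)\}\) for \(q=2\) and \(-\log(1-d_j/n_j)\) for \(q=1\). Both statistics are determined by the \(\delta_i\) arranged in the order of the \(U_i\).
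\end{proof}

The influence functions and remainders are
\[
\phi_q=\delta U^{-q}-qJ_q(U)+(q-1)I_q,\qquad R_q=\widehat I_q-I_q-\overline{\phi_q},
\]
and we put \(v_H=E\phi_2^2\). The function \(\phi_q\) does not depend on \(\Theta\), because \(u^{-q}-qJ_q(u)\) is constant on intervals where \(p=1\), and \(J_q\) is constant on intervals where \(p=0\). Explicitly,
\begin{equation}\label{eq:phiH}
\phi_2=\phi_{H,t}(Z):=\frac{\Delta\one\{X\le t\}}{y_+(X)^2}-\int_{[0,X\wedge t]}\frac{y+y_+}{y^2y_+^2}\,d\nu+h(t).
\end{equation}
Under the assumptions of \cite{R1}, this is the influence function found there.

These definitions make sense for any \(\{0,1\}\)-valued variable \(\delta\) observed jointly with a uniform \(U\). We call such a variable a \emph{mark}. Every mark comes from censored data: take \(X=1-U\), \(\Delta=\delta\), and \(t=1\). The quantities \(p,I_q,J_q,\widehat I_q,\phi_q,R_q\) are additive in the mark.

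\section{Normal Approximation of the Greenwood Component}

We first compare the integrals \(I_q\) and then bound the remainders in finite samples. The two-sided inequality and the results for fixed distributions follow from these bounds. Throughout,
\[
\kappa=I_4^{1/3},\qquad \eps=\sqrt{\frac\kappa n},\qquad x(u)=\frac1{u^2\sqrt{nI_4}}=\frac{\eps}{(\kappa u)^2},
\]
and
\begin{equation}\label{eq:L}
L=\frac1{I_4}\int_0^1\frac{p(u)}{u^4}\min\{1,x(u)\}\,du\in(0,1].
\end{equation}
Formula \eqref{eq:dictionary} expresses \(L\) in terms of \(y\) and \(\nu\).

\subsection{Preliminary Inequalities}

\begin{lemma}[Moment comparisons]\label{lem:moments}\leavevmode
\begin{enumerate}
\item[(a)] For integers \(2\le q<r\), \(I_q\le2I_r^{(q-1)/(r-1)}\). In particular, \(h\le2\kappa\) and \(h\le I_3\le2\kappa^2\).
\item[(b)] \(E\phi_1=E\phi_2=0\), \(E\phi_1^2=h\), \(E\phi_1\phi_2=I_3+h^2/2\), and \(I_4\le v_H\le3I_4\).
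\item[(c)] If \(L\le1/2\), then \(\eps+n^{-1/2}\le CL\) and \(\int_{\{x\le1\}}pu^{-3}\,du\ge c\kappa^2\sqrt{\eps/L}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the integral at \(w>0\) and use \(p\le1\) to obtain \(I_q\le w^{r-q}I_r+w^{1-q}\). Take \(w=I_r^{-1/(r-1)}\).

(b) See Appendix~\ref{app:var}.

(c) Write \(I_q^\flat=\int_{\{x\le1\}}pu^{-q}\,du\). By \eqref{eq:L},
\[
I_4^\flat\ge(1-L)I_4\ge\kappa^3/2,\qquad I_6^\flat\le L\sqrt n\,I_4^{3/2}=L\kappa^5/\eps.
\]
Part (a), applied to \(p\one\{x\le1\}\), gives \(I_4^\flat\le2(I_6^\flat)^{3/5}\), so \(\eps\le CL\). H\"older's inequality gives \(I_4^\flat\le(I_6^\flat)^{2/3}\), so \(n^{-1/2}\le CL\). It also gives \(I_4^\flat\le(I_3^\flat)^{2/3}(I_6^\flat)^{1/3}\), which yields the last claim.
\end{proof}

Let \(E_j\) denote integration over the \(j\)th pair \((U_j,\delta_j)\). For a function \(F\) of the sample, define the norm
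\[
\|F\|_*^2=E|F|^2+\sum_{j=1}^nE|F-E_jF|^2.
\]
For an upper bound, \(E_jF\) may be replaced by any variable that does not depend on the \(j\)th pair.

We use two known results. Let \(\xi\) be a function of \((U,\delta)\) with \(E\xi=0\) and \(nE\xi^2=1\). Put
\[
W=\sum_{i=1}^n\xi_i,\qquad \omega(z)=\min(z^2,|z|^3),\qquad \beta=nE\omega(\xi).
\]
By the Lindeberg--Feller theorem, along any sequence with \(n\to\infty\), we have \(W\Rightarrow\mathcal N(0,1)\) if and only if \(\beta\to0\). Next, let \(\Xi\) be a square-integrable function of the sample. Chen and Shao \cite[Theorem~2.1]{CS} bound the Kolmogorov distance between the law of \(W+\Xi\) and \(\mathcal N(0,1)\) by \(6.1\beta+E|W\Xi|+\sum_jE|\xi_j(\Xi-E_j\Xi)|\). By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\sup_z|P(W+\Xi\le z)-\Phi(z)|\le6.1\beta+2\|\Xi\|_*.
\end{equation}

We also need an elementary comparison. Suppose that \(|\xi-\xi^\circ|\le a\) and \(nE(\xi^\circ)^2\le4\), and let \(k\) be absolutely continuous with \(|k'(z)|\le3z^2\). Then
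\begin{equation}\label{eq:compare}
n|Ek(\xi)-Ek(\xi^\circ)|\le3a\,nE\{\xi^2+(\xi^\circ)^2\}\le15a.
\end{equation}
This applies in particular to \(k=\omega\).

\subsection{Remainder and Bias Control}

\begin{lemma}[Remainder of the rank statistic]\label{lem:rem}
Let \(n\ge3\) and \(q\in\{1,2\}\). For any mark with \(p=0\) on \((0,1/n)\),
\[
\|R_q\|_*^2\le CI_{2q+1}/n^2.
\]
There is a universal \(m_0\ge1\) such that \(ER_2\ge I_3/(2n)\) whenever \(p=0\) on \((0,m_0/n)\).
\end{lemma}

The proof is in Appendix~\ref{app:rem}. To apply the lemma, we split the mark at
\[
u_*=\frac1{n\eps}=\frac\eps\kappa,\qquad \delta'=\delta\one\{U>u_*\},\qquad \delta''=\delta\one\{U\le u_*\}.
\]
Primes on \(p,I_q,J_q,\phi_q,R_q\) refer to these two marks. Define
\[
\mathcal E=\Bigl\{\delta_i''=0\text{ for all }i,\ \min_iU_i\le u_*\Bigr\},\qquad
R_q^\circ=R_q'+q\bigl(\overline{J_q''(U)}-I_q''\bigr).
\]

\begin{proposition}[Finite-sample linearization]\label{prop:lin}
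Let \(n\ge3\), \(\eps\le1/m_0\), and \(q\in\{1,2\}\). Then \(\mathcal E\subseteq\mathcal D_n\) and \(P(\mathcal E^c)\le2\eps^2\). On \(\mathcal E\),
\begin{equation}\label{eq:lin}
\widehat I_q-I_q=\overline{\phi_q}+R_q^\circ=\overline{\phi_q'}+(R_q'-I_q'').
\end{equation}
Moreover, \(ER_2^\circ\ge I_3'/(2n)\), and
\begin{align}
\|R_q^\circ\|_*^2+\|R_q'-I_q''\|_*^2&\le C\kappa^{2q-2}\eps^3(\eps+L),\label{eq:Rbound}\\
\|R_q^\circ-R_q'\|_*^2&\le C\kappa^{2q-2}\eps^5.\label{eq:Rdiff}
\end{align}
\end{proposition}

\begin{proof}
For \(0\le r\le3\),
\begin{equation}\label{eq:tail}
I_r''\le u_*^{4-r}I_4=\eps^{4-r}\kappa^{r-1}.
\end{equation}
Hence \(P(\mathcal E^c)\le nI_0''+e^{-nu_*}\le\eps^2+e^{-1/\eps}\le2\eps^2\). The inclusion \(\mathcal E\subseteq\mathcal D_n\) follows from Lemma~\ref{lem:rank}. On \(\mathcal E\) we have \(\widehat I_q=\widehat I_q'\) and \(\overline{\phi_q''}=-q\overline{J_q''(U)}+(q-1)I_q''\), which proves \eqref{eq:lin}.

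Since \(0\le J_q''\le I_{q+1}''\) and \(EJ_q''(U)=I_q''\),
\[
\bigl\|\overline{J_q''(U)}-I_q''\bigr\|_*^2\le\frac{2I_{q+1}''I_q''}{n}\le2\kappa^{2q-2}\eps^5.
\]
This is \eqref{eq:Rdiff}. Also \(ER_2^\circ=ER_2'\), and Lemma~\ref{lem:rem} applies to \(\delta'\) because \(nu_*\ge m_0\). This gives the bound on the mean.

For \(u>u_*\) we have \(\eps x(u)\le1\), and so
\[
\frac1{nu}=\eps\sqrt{\eps x(u)}\le\eps\bigl(\eps+\min\{1,x(u)\}\bigr).
\]
Integration against \(pu^{-4}\,du\) gives \(I_5'/n^2\le\kappa^2\eps^3(\eps+L)\). In addition, \(I_3'/n^2\le2\eps^4\), and \((I_q'')^2\le\kappa^{2q-2}\eps^4\) by \eqref{eq:tail}. Lemma~\ref{lem:rem} and \eqref{eq:Rdiff} now yield \eqref{eq:Rbound}.
\end{proof}

\subsection{The Two-Sided Berry--Esseen Theorem}

Set
\[
T_H=\frac{\sqrt n(\widetilde H_n-h)}{\sqrt{v_H}},\qquad \rho_H=\sup_z|P(T_H\le z)-\Phi(z)|.
\]

\begin{theorem}[Exact order of the normal approximation]\label{thm:main}
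There are universal constants \(0<c<C<\infty\) such that
\[
cL\le\rho_H\le CL
\]
for every \(n\ge1\), every \(t\in[0,\infty]\), and every distribution satisfying \textup{(B2)}.
\end{theorem}

\begin{proof}
Take \(\xi=\phi_2/\sqrt{nv_H}\) and \(\xi^\circ=\delta U^{-2}/\sqrt{nv_H}\ge0\). By Lemma~\ref{lem:moments}, \(|h-2J_2|\le2I_3\le4\kappa^2\), so \(|\xi-\xi^\circ|\le4\eps\). The same lemma gives \(nE(\xi^\circ)^2\le1\) and \(3^{-3/2}L\le nE\omega(\xi^\circ)\le L\). By \eqref{eq:compare},
\begin{equation}\label{eq:beta}
cL-C\eps\le\beta\le L+C\eps.
\end{equation}
Put \(\Xi=\sqrt{n/v_H}\,R_2^\circ\). If \(n\ge3\) and \(\eps\le1/m_0\), Proposition~\ref{prop:lin} gives
\begin{equation}\label{eq:Xi}
P(T_H\ne W+\Xi)\le2\eps^2,\qquad \|\Xi\|_*^2\le C\eps(\eps+L).
\end{equation}
Suppose in addition that \(L\le1/2\). Since \(\{x\le1\}\subseteq\{u\ge u_*\}\) and \(\sqrt{nI_4}=\kappa^2/\eps\), Lemma~\ref{lem:moments}(c) gives
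\begin{equation}\label{eq:bias}
E\Xi\ge\frac{I_3'}{2\sqrt{3nI_4}}\ge c\,\eps\sqrt{\eps/L}.
\end{equation}

\emph{Upper bound.} As \(\rho_H\le1\), we may assume that \(L\) is below a small universal constant. Lemma~\ref{lem:moments}(c) then gives \(n\ge3\) and \(\eps\le CL\le1/m_0\). The bound follows from \eqref{eq:CS}, \eqref{eq:beta}, and \eqref{eq:Xi}.

\emph{Lower bound.} Suppose that \(\rho_H/L\to0\) along some sequence of sample sizes, times, and distributions. Then \(\rho_H\to0\). By Lemma~\ref{lem:rank}, \(T_H\) has an atom of mass at least \(2^{-n}\), so \(n\to\infty\). Since \(\widetilde H_n\ge0\), we have \(T_H\ge-h\sqrt{n/I_4}\ge-2/\eps\). Thus \(\rho_H\ge\Phi(-2/\eps)\), and \(\eps\to0\).

By \eqref{eq:Xi}, \(W\Rightarrow\mathcal N(0,1)\). Hence \(\beta\to0\), and \(L\to0\) by \eqref{eq:beta}. For all late terms of the sequence, each of \(\eps\), \(n^{-1/2}\), \(\beta\), and \(\|\Xi\|_2\) is therefore at most \(CL\). Pass to a subsequence along which \(\eps/L\to\eta\in[0,\infty)\).

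We now isolate a leading term, in the spirit of \cite{HB,HW}. Let
\[
\chi(\theta)=Ee^{i\theta T_H}-e^{-\theta^2/2},\qquad
\Psi(\theta)=nE\bigl(e^{i\theta\xi}-1-i\theta\xi+\tfrac12\theta^2\xi^2\bigr).
\]
For \(0<\theta\le1\) we have \(|\Psi(\theta)|\le\theta^2\beta\) and
\[
Ee^{i\theta W}=\Bigl(1+\frac{\Psi(\theta)-\theta^2/2}n\Bigr)^n=e^{-\theta^2/2}\{1+\Psi(\theta)\}+O(\beta^2+n^{-1}).
\]
Together with \eqref{eq:Xi}, this gives, uniformly in \(0<\theta\le1\),
\begin{equation}\label{eq:chi}
\chi(\theta)=e^{-\theta^2/2}\Psi(\theta)+i\theta E(\Xi e^{i\theta W})+O(L^2).
\end{equation}

\emph{Case \(\eta=0\).} Here \(\|\Xi\|_2=o(L)\) by \eqref{eq:Xi}. Consider
\[
k(z)=(\cos z-1+z^2/2)+(z-\sin z).
\]
This function is positive for \(z>0\). It is asymptotic to \(z^3/6\) at \(0\) and to \(z^2/2\) at infinity, so \(k\ge c\omega\) on \([0,\infty)\). Also \(|k'(z)|\le z^2\). Since \(\xi^\circ\ge0\), inequality \eqref{eq:compare} shows that, for \(1/2\le\theta\le1\),
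\[
\operatorname{Re}\Psi(\theta)-\operatorname{Im}\Psi(\theta)=nEk(\theta\xi)\ge c\,nE\omega(\xi^\circ)-C\eps\ge cL-o(L).
\]
By \eqref{eq:chi}, eventually \(\operatorname{Re}\chi-\operatorname{Im}\chi\ge cL\) on \([1/2,1]\).

\emph{Case \(\eta>0\).} We have \(|E\{\Xi(e^{i\theta W}-1)\}|\le\theta\|\Xi\|_2\). Thus \eqref{eq:bias} and \eqref{eq:chi} eventually give
\[
\operatorname{Im}\chi(\theta)\ge c\eta^{3/2}\theta L-C\theta^2L-CL^2.
\]
For a sufficiently small fixed \(\theta_0>0\), the ratio \(\operatorname{Im}\chi/L\) is therefore eventually bounded below by a positive constant on \([\theta_0/2,\theta_0]\).

In either case, choose a smooth probability density \(w\) supported in the interval just found. Then \(|\int w\chi|/L\) stays away from zero. On the other hand, \(\widehat w(z)=\int e^{i\theta z}w(\theta)\,d\theta\) is a Schwartz function, and integration by parts gives
\[
\Bigl|\int w\chi\Bigr|=\Bigl|E\widehat w(T_H)-\int\widehat w\,d\Phi\Bigr|\le\|\widehat w\,'\|_1\,\rho_H=o(L).
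\]
This contradiction proves the lower bound.
\end{proof}

\begin{corollary}[Criterion for asymptotic normality]
Let \(t\) and the distribution of \(Z\) depend on \(n\) in any way subject to \textup{(B2)}. Then \(T_H\Rightarrow\mathcal N(0,1)\) if and only if \(L\to0\). In that case
\[
T_H=\frac1{\sqrt{nv_H}}\sum_{i=1}^n\phi_{H,t}(Z_i)+O_p(L).
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main}, \eqref{eq:Xi}, and Lemma~\ref{lem:moments}(c).
\end{proof}

\begin{remark}[Explicit rates]\label{rem:rates}
(i) Under the assumptions of \cite{R1}, with \(h(t)>0\),
\[
\min\{1,(nI_4)^{-1/2}\}\le L\le y(t)^{-2}(nI_4)^{-1/2}.
\]

(ii) Let the event and censoring times be independent and exponential, with \(\pi=P(\Delta=1)\), and let \(0<t<\infty\). Then \(p=\pi\one_{(y(t),1)}\). Uniformly in all parameters,
\[
\rho_H\asymp\min\bigl\{1,\ [n\pi y(t)\{1-y(t)\}]^{-1/2}\bigr\}.
\]

(iii) Take \(\lambda(s)=e^{-as}\), independent standard exponential censoring, and \(t=\infty\). Then \(y(s)\asymp e^{-s}\), and (B2) holds exactly when \(a>3\). The order of \(\rho_H\) is \(n^{-(a-3)/4}\) for \(3<a<5\), \(n^{-1/2}\log n\) for \(a=5\), and \(n^{-1/2}\) for \(a>5\).
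\end{remark}

\subsection{Uniform Asymptotic Linearity and Its Converse}

When \(y_+\) is bounded away from zero, a uniform limit theorem can also be obtained from the functional delta method \cite{vdVW}. The next result gives the exact condition.

\begin{theorem}[Fixed distributions]
Fix the distribution of \(Z\) and \(t\in[0,\infty]\), and assume only \textup{(B1)}.
\begin{enumerate}
\item[(a)] If \(I_4<\infty\), then
\[
\sup_{0\le s\le t}\Bigl|\sqrt n\{\widetilde H_n(s)-h(s)\}-\frac1{\sqrt n}\sum_{i=1}^n\phi_{H,s}(Z_i)\Bigr|\xrightarrow{P}0.
\]
The process \(\sqrt n(\widetilde H_n-h)\) converges in \(\ell^\infty[0,t]\) to a tight centered Gaussian process with covariance \(E\{\phi_{H,r}(Z)\phi_{H,s}(Z)\}\).
\item[(b)] If \(I_4=\infty\), there are no constants \(b_n\) for which \(\sqrt n\{\widetilde H_n(t)-b_n\}\) has a nondegenerate normal limit.
\end{enumerate}
\end{theorem}

\begin{proof}
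(a) We may assume \(I_4>0\). Then \(\eps\asymp n^{-1/2}\), and \(L\to0\) by dominated convergence. Let a superscript \(w\in[0,1]\) refer to the mark \(\delta\one\{U>w\}\). The mark for time \(s\le t\) is almost surely of this form, with \(w=P(X>s)\). The processes in the statement are right-continuous in \(s\). It therefore suffices to show that \(\{\phi_2^w\}\) is a Donsker class and that \(\sqrt n\sup_w|R_2^w|\to0\) in probability.

Each of the three terms of
\[
\phi_2^w=\delta U^{-2}\one\{U>w\}-2J_2(U\vee w)+I_2^w
\]
is monotone and \(L^2\)-continuous in \(w\), with a square-integrable envelope. Their \(L^2\) bracketing numbers at radius \(\eta\) are \(O(\eta^{-2})\), so the class is Donsker by the bracketing central limit theorem \cite[Section~2.5]{vdVW}.

Let \(N=\lceil\sqrt{n/(\eps+L)}\,\rceil\). Choose \(0=w_0<\dots<w_N=1\) dividing the measure \(pu^{-2}\,du\) into parts of mass \(h/N\). Keep \(u_*\) and \(\mathcal E\) as defined for \(\delta\). The proofs of \eqref{eq:lin} and \eqref{eq:Rbound} apply to each smaller mark, since \(I_r'\) and \(I_r''\) can only decrease. Hence
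\[
nE\Bigl\{\one_{\mathcal E}\max_k|R_2^{w_k}|^2\Bigr\}\le C(N+1)I_4\,\eps(\eps+L)=O(\sqrt{\eps+L})\to0.
\]
Both \(\widehat I_2^w\) and \(I_2^w\) are monotone in \(w\). Consequently,
\[
\sup_w|R_2^w|\le\max_k|R_2^{w_k}|+\frac hN+\max_k\sup_{v,w\in[w_k,w_{k+1}]}\bigl|\overline{\phi_2^v}-\overline{\phi_2^w}\bigr|.
\]
The middle term is \(o(n^{-1/2})\). Within a cell, Lemma~\ref{lem:moments}(b) gives
\[
E(\phi_2^v-\phi_2^w)^2\le3\int_{w_k}^{w_{k+1}}pu^{-4}\,du.
\]
This tends to zero uniformly in \(k\), because the finite measure \(pu^{-4}\,du\) is absolutely continuous with respect to \(pu^{-2}\,du\). Asymptotic equicontinuity makes the last term \(o_p(n^{-1/2})\).

(b) Suppose that such a limit exists. Put \(\Pi(w)=\int_0^wp\), which is positive for \(w>0\) because \(I_4=\infty\). The limit has no atoms, so
\[
e^{-1}n\Pi(1/n)\le n\int_0^1p(u)(1-u)^{n-1}\,du=P(\mathcal D_n^c)\le P(\widetilde H_n=0)\to0.
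\]
Thus \(\Pi(w)=o(w)\). There is a sequence \(w\downarrow0\) with \(\Pi(4w)\ge2\Pi(w)\). Otherwise \(2^k\Pi(4^{-k})\) would eventually increase, contradicting \(\Pi(w)\le w\).

Along this sequence take \(n=\lceil m/\Pi(w)\rceil\), where \(m\) is a large constant. Let \(\mathcal A\) be the event that no subject has both \(\delta_i=1\) and \(U_i\le w\). Then \(P(\mathcal A)\to e^{-m}\). Given \(\mathcal A\), the pairs \((U_i,\delta_i)\) are i.i.d., and the variables
\[
U_i^*=\frac{U_i-\Pi(U_i\wedge w)}{1-\Pi(w)}
\]
are uniform with the same ranks as the \(U_i\). For small \(w\), we have \(w/2\le U_i^*\le U_i\) whenever \(\delta_i=1\). The parameters of this conditional model satisfy
\[
\infty>I_4^*\ge\int_w^1\frac{p(u)}{u^4}\,du\ge\frac{\Pi(w)}{(4w)^4},\qquad
L^*\le\frac{4}{w^2\sqrt{nI_4^*}}\le\frac{64}{\sqrt m}.
\]
Also \(I_4^*\to\infty\). Fix \(m\) so large that Theorem~\ref{thm:main} gives \(\rho_H^*\le1/4\). Since \(v_H^*\to\infty\), for every \(M<\infty\),
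\[
P\{\sqrt n\,|\widetilde H_n-b_n|>M\mid\mathcal A\}\ge\tfrac12-o(1).
\]
As \(P(\mathcal A)\to e^{-m}>0\), this contradicts tightness.
\end{proof}

\section{Passing from the Component to Greenwood's Estimator}

\subsection{The Joint Limit and the Degenerate Case}

For a fixed distribution, Proposition~\ref{prop:lin} shows that \((\widehat S_n,\widetilde H_n)\) is asymptotically linear with influence function \((-S\phi_1,\phi_2)\). Theorem~9 and Corollary~11 of \cite{R1} therefore extend to (B1)--(B2). The asymptotic variance of \(\widetilde G_n\) is
\[
v_G=S^4\sigma^2,\qquad \sigma^2=E(\phi_2-2h\phi_1)^2.
\]
A bound that holds for all distributions must account for cancellation in \(\sigma^2\). The next lemma shows that severe cancellation occurs only near \(p^0=\one_{(1/2,1)}\).

\begin{lemma}[Variance of Greenwood's estimator]\label{lem:sigma}\leavevmode
\begin{enumerate}
\item[(a)] \(\sigma^2\le3I_4\), \(I_4\le2\sigma^2+8h^3\), and \(\int_{\{4hu<1\}}pu^{-4}\,du\le4\sigma^2\).
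\item[(b)] \(\sigma^2\ge h(1-h)^2/8\).
\item[(c)] For \(0<\eta<h\), \(\int_0^1|p-p^0|u^{-2}\,du\le|h-1|+2\eta+2\sigma^2/\eta^2\).
\end{enumerate}
Moreover, \(\sigma=0\) if and only if \(p=p^0\) almost everywhere.
\end{lemma}

The proof is in Appendix~\ref{app:var}. The case \(p=p^0\) means that \(S(t)=1/2\) and that no censoring precedes the failures observed by time \(t\). The sums in Lemma~\ref{lem:rank} then telescope. Hence \(\widehat S_n\) is a binomial proportion, \(\widetilde G_n=\widehat S_n(1-\widehat S_n)\), and
\begin{equation}\label{eq:chisq}
n(4\widetilde G_n-1)=-n(2\widehat S_n-1)^2\Rightarrow-\chi_1^2.
\end{equation}

\subsection{Normal Approximation of the Scaled Greenwood Estimator}

For \(\sigma>0\), define \(T_G=\sqrt n(\widetilde G_n-S^2h)/\sqrt{v_G}\) and
\[
L_G=\frac{h^2}{\sigma\sqrt n}+\Gamma,\qquad
\Gamma=\frac1{\sigma^2}\int_{\{4hu<1\}}\frac{p(u)}{u^4}\min\Bigl\{1,\frac1{u^2\sigma\sqrt n}\Bigr\}\,du.
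\]

\begin{theorem}[Berry--Esseen bound and criterion for Greenwood's estimator]\label{thm:G}
For every \(n\), every \(t\), and every distribution satisfying \textup{(B2)} and \(\sigma>0\),
\[
\sup_z|P(T_G\le z)-\Phi(z)|\le CL_G.
\]
If \(t\) and the distribution depend on \(n\), subject to the same conditions, then \(T_G\Rightarrow\mathcal N(0,1)\) if and only if \(L_G\to0\).
\end{theorem}

\begin{proof}
\emph{Step 1: the linear term.} Put \(\eps_G=\eps\sqrt{I_4}/\sigma=\kappa^2/(\sigma\sqrt n)\). By Lemma~\ref{lem:sigma}(a), \(\eps\le\sqrt3\,\eps_G\) and \(\Gamma\le4\). Splitting \eqref{eq:L} at \(4hu=1\) gives
\begin{equation}\label{eq:LLG}
L\le\frac{16h^2}{\sqrt{nI_4}}+\frac{\sqrt3\,\sigma^2\Gamma}{I_4},
\qquad\text{so}\qquad
\frac L{\sqrt3}\le\frac{L\sqrt{I_4}}{\sigma}\le16L_G.
\end{equation}
In this proof, \(W\) and \(\beta\) are formed from the first of the variables
\[
\xi=\frac{\phi_2-2h\phi_1}{\sigma\sqrt n},\qquad
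\xi^\circ=\frac{\delta\one\{4hU<1\}(1-2hU)}{U^2\sigma\sqrt n}.
\]
We have \(\sigma\sqrt n\,|\xi-\xi^\circ|\le18h^2+2I_3\le C\kappa^2\). Also \(nE(\xi^\circ)^2\le4\) and \(\Gamma/8\le nE\omega(\xi^\circ)\le\Gamma\). By \eqref{eq:compare},
\begin{equation}\label{eq:betaG}
\Gamma/8-C\eps_G\le\beta\le\Gamma+C\eps_G.
\end{equation}

\emph{Step 2: the remainder.} Suppose \(n\ge3\) and \(\eps\le1/m_0\), and write \(D_q=\widehat I_q-I_q\). On \([-1,1]^2\) define
\[
f(z)=\frac h\kappa(e^{-2z_1}-1+2z_1)+z_2(e^{-2z_1}-1),
\]
and extend \(f\) to \(\mathbb R^2\) by truncating each coordinate to \([-1,1]\). On \(\mathcal D_n\), if \((D_1,D_2/\kappa)\in[-1,1]^2\), then
\begin{equation}\label{eq:Gexp}
\widetilde G_n/S^2-h=(h+D_2)e^{-2D_1}-h=D_2-2hD_1+\kappa f(D_1,D_2/\kappa).
\end{equation}
Since \(h\le2\kappa\), the function \(f\) is \(C\)-Lipschitz, with \(|\partial_1f|\le C|z|\) and \(|\partial_2f|\le C|z_1|\). Thus
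\begin{equation}\label{eq:f}
|f(z+v)-f(z)|\le C|v|(|z|+|v_1|).
\end{equation}

By \eqref{eq:lin}, on \(\mathcal E\) we have \((D_1,D_2/\kappa)=\mathbf V+\mathbf R\), where
\[
\mathbf V=\sum_{j=1}^n\mathbf v_j,\quad
\mathbf v_j=\frac1n\Bigl(\phi_1',\frac{\phi_2'}\kappa\Bigr)(U_j,\delta_j),\quad
\mathbf R=\Bigl(R_1'-I_1'',\frac{R_2'-I_2''}\kappa\Bigr).
\]
The \(\mathbf v_j\) are independent and centered, and \(\sum_jE|\mathbf v_j|^2\le5\eps^2\) by Lemma~\ref{lem:moments}. Their first coordinates are bounded by \(\eps\), because \(|\phi_1'|\le1/u_*\). Expanding the fourth moment gives \(E(V_1^2|\mathbf V|^2)\le C\eps^4\), where \(V_1\) is the first coordinate of \(\mathbf V\). By \eqref{eq:f} and the Lipschitz property,
\[
\|f(\mathbf V+\mathbf R)\|_2\le C\eps^2+C\|\mathbf R\|_2.
\]
By \eqref{eq:Rbound}, \(\|\mathbf R\|_*^2\le C\eps^3(\eps+L)\), so \(E|\mathbf V+\mathbf R|^2\le C\eps^2\). The vector \(\mathbf z_j=E_j(\mathbf V+\mathbf R)\) is independent of \(\mathbf v_j\), satisfies \(E|\mathbf z_j|^2\le C\eps^2\), and obeys
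\[
|f(\mathbf V+\mathbf R)-f(\mathbf z_j)|\le C|\mathbf R-E_j\mathbf R|+C|\mathbf v_j|(|\mathbf z_j|+\eps).
\]
Squaring and summing gives \(\|f(\mathbf V+\mathbf R)\|_*^2\le C\eps^3(\eps+L)\). Now set
\[
\Xi_G=\frac{\sqrt n}{\sigma}\bigl\{R_2^\circ-2hR_1^\circ+\kappa f(\mathbf V+\mathbf R)\bigr\}.
\]
Proposition~\ref{prop:lin}, \eqref{eq:Gexp}, and Chebyshev's inequality for \(\mathbf V+\mathbf R\) show that
\begin{equation}\label{eq:XiG}
P(T_G\ne W+\Xi_G)\le C\eps^2,\qquad
\|\Xi_G\|_*^2\le C\frac{I_4}{\sigma^2}\eps(\eps+L)\le C\eps_G(\eps_G+L_G).
\end{equation}

\emph{Step 3: the bound.} We may assume that \(L_G\) is small. Then \eqref{eq:LLG} and Lemma~\ref{lem:moments}(c) give \(n\ge3\), \(\eps\le CL\le1/m_0\), and \(\eps_G\le CL_G\). The bound follows from \eqref{eq:CS}, \eqref{eq:betaG}, and \eqref{eq:XiG}. In particular, \(L_G\to0\) is sufficient.

\emph{Step 4: necessity.} Assume \(T_G\Rightarrow\mathcal N(0,1)\). It is enough to prove \(\eps_G\to0\). Indeed, \(L_G\le4\eps_G+\Gamma\) is then bounded, so \eqref{eq:XiG} gives \(W\Rightarrow\mathcal N(0,1)\). Hence \(\beta\to0\), and \eqref{eq:betaG} gives \(\Gamma\to0\) and \(L_G\to0\).

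Suppose instead that \(\eps_G\) stays away from zero along a subsequence. Since \(\widetilde G_n\ge0\),
\[
T_G\ge-\frac{h\sqrt n}{\sigma}\ge-\frac{2I_4}{\sigma^2\eps_G},
\]
so \(I_4/\sigma^2\to\infty\). Lemma~\ref{lem:sigma}(a) gives \(h^3/\sigma^2\to\infty\), and part (b) gives \(h\to1\). It follows that \(\sigma\to0\) and \(\kappa\asymp1\), and therefore \(n\sigma^2=O(1)\). Moreover, \(\eps\asymp u_*\asymp n^{-1/2}\), and \(L=O(n^{-1/2})\) by \eqref{eq:LLG}. By \eqref{eq:XiG}, the variables \(A_n=\sigma\sqrt n\,\Xi_G\) are bounded in \(L^2\).

We claim that \(A_n\Rightarrow-\chi_1^2\). First,
\[
\int_0^1|p'-p^0|u^{-5}\,du\to0.
\]
On \(u\ge1/8\) this follows from Lemma~\ref{lem:sigma}(c). The integral over \(u<1/8\) is at most \(4\sigma^2/u_*\to0\), by part (a). Let a superscript \(0\) refer to the mark \(\delta^0=\one\{U>1/2\}\). Apply Lemmas~\ref{lem:moments}(b) and~\ref{lem:rem} to the two marks \((\delta'-\delta^0)^\pm\). By additivity,
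\[
n(R_q'-R_q^0)\to0,\qquad \sqrt n\bigl(\overline{\phi_q'}-\overline{\phi_q^0}\bigr)\to0\qquad\text{in }L^2.
\]
Also \(n(R_q^\circ-R_q')\to0\) by \eqref{eq:Rdiff}, and \(\sqrt n\,\mathbf R\to0\), both in \(L^2\). Taylor expansion of \(f\) gives
\[
A_n=n\Bigl\{R_2^0-2R_1^0+2\bigl(\overline{\phi_1^0}\bigr)^2-2\,\overline{\phi_1^0}\;\overline{\phi_2^0}\Bigr\}+o_p(1).
\]
The mark \(\delta^0\) has \(h=1\), \(S=1/2\), and \(\phi_2^0-2\phi_1^0=0\). Expanding \eqref{eq:Gexp} for this mark shows that the right side equals \(n(4\widetilde G_n^0-1)+o_p(1)\). The claim follows from \eqref{eq:chisq}.

By uniform integrability, \(EA_n\to-1\). The variables \(\sigma\sqrt n\,W+A_n\) are bounded in \(L^2\), so each of their subsequential limit laws has mean \(-1\). With probability tending to one they equal \(\sigma\sqrt n\,T_G\), whose subsequential limits are centered normal laws, possibly degenerate. This is a contradiction.
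\end{proof}

\section{Discussion}

The single integral \(L\) determines, up to universal factors, how accurate the normal approximation to the Greenwood component is. It accounts for a small number of failures, a small risk set, and a heavy tail of the influence function. Ties need no separate treatment, because Greenwood's sum telescopes across tied failures. The positivity condition of \cite{R1} is replaced by \(I_4<\infty\), which cannot be weakened at the \(\sqrt n\) scale.

For Greenwood's estimator there is one further obstruction. Near an uncensored median, the linear term can be as small as the quadratic term. The first summand of \(L_G\) detects this, whereas the Lindeberg condition does not; see Appendix~\ref{app:nocens}.

We have not computed numerical constants, and the lower constant in Theorem~\ref{thm:main} comes from an argument by contradiction. For \(\widetilde G_n\) we prove an upper bound and an exact criterion, but no matching lower bound. All distance bounds use the true asymptotic variance. Studentization by the estimator of \cite{R2}, and limits at slower rates when \(I_4=\infty\), are not treated.

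\appendix

\section{Technical Proof of the Remainder Bound}\label{app:rem}

We prove Lemma~\ref{lem:rem} by an expansion of Chernoff--Savage type \cite{CSav}. Define
\[
r(u,b)=a_q(b)-u^{-q}+qu^{-q-1}\Bigl(\frac b{n-1}-u\Bigr),\qquad \nabla r(u,b)=r(u,b+1)-r(u,b).
\]

\emph{Binomial estimates.} Let \(1/n\le u\le1\) and \(\mu=nu\). Suppose that \(B\) or \(B-1\) is \(\operatorname{Bin}(m,u)\), where \(n-3\le m\le n-1\). We claim that
\begin{equation}\label{eq:binom}
\|r(u,B)\|_2\le Cn^{-1}u^{-q-1},\qquad \|\nabla r(u,B)\|_2\le Cn^{-3/2}u^{-q-3/2}.
\end{equation}
Put \(F(z)=z^{-q}-1+q(z-1)\). For \(b\ge1\),
\[
u^qr(u,b)=\int_0^1F\Bigl(\frac{b+\theta}\mu\Bigr)d\theta+\frac q\mu\Bigl(\frac b{n-1}-\frac12\Bigr).
\]
For \(z\ge1/2\) we have \(|F(z)|\le C(z-1)^2\) and \(|F'(z)|\le C|z-1|\). Hence, for \(\mu/2\le b\le n\),
\[
u^q|r(u,b)|\le C\frac{(b-\mu)^2+\mu}{\mu^2},\qquad u^q|\nabla r(u,b)|\le C\frac{|b-\mu|+1}{\mu^2}.
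\]
For \(b<\mu/2\) both left sides are at most \(C\mu^q\), since \(0\le a_q\le n^q\). Finally, \(E(B-\mu)^4\le C\mu^2\) and \(P(B<\mu/2)\le e^{\mu/2}Ee^{-B}\le Ce^{-\mu/8}\). This proves \eqref{eq:binom}.

\emph{Decomposition.} Write \(r_i=r(U_i,B_i)\). Substitution gives \(R_q=-qQ_1+Q_2\), where
\[
Q_1=\frac1{n(n-1)}\sum_{i\ne j}K_{ij},\qquad Q_2=\frac1n\sum_i\delta_ir_i,
\]
\[
K_{ij}=\delta_iU_i^{-q-1}\bigl(\one\{U_j<U_i\}-U_i\bigr)-\{J_q(U_j)-I_q\}.
\]
The expression in braces is the conditional mean of the first term given the \(j\)th pair. Thus \(K_{ij}\) has conditional mean zero given either pair, and \(EK_{ij}^2\le I_{2q+1}\). By orthogonality,
\[
\|Q_1\|_*^2=3EQ_1^2\le\frac{6I_{2q+1}}{n(n-1)}.
\]

For \(Q_2\), expand the square. In each term, condition on the one or two pairs whose indices occur, and apply the Cauchy--Schwarz inequality and \eqref{eq:binom}. This yields
\[
EQ_2^2\le C\bigl(I_{2q+2}/n^3+I_{q+1}^2/n^2\bigr).
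\]
Put \(B_i^{(j)}=B_i-\one\{U_j<U_i\}\). The variable \(Q_2^{(j)}=n^{-1}\sum_{i\ne j}\delta_ir(U_i,B_i^{(j)})\) does not depend on the \(j\)th pair, and
\[
n(Q_2-Q_2^{(j)})=\delta_jr_j+\sum_{i\ne j}\delta_i\one\{U_j<U_i\}\nabla r(U_i,B_i^{(j)}).
\]
The first term has second moment at most \(CI_{2q+2}/n^2\). Conditioning as before, and then integrating over \(U_j\), bounds the second moment of the sum by
\[
\frac C{n^2}\int p(u)\,u\cdot u^{-2q-3}\,du+\frac Cn\iint p(u)p(v)\frac{u\wedge v}{(uv)^{q+3/2}}\,du\,dv.
\]
Since \(u\wedge v\le\sqrt{uv}\), the double integral is at most \(I_{q+1}^2\). Summing over \(j\) gives
\[
\|Q_2\|_*^2\le C\bigl(I_{2q+2}/n^3+I_{q+1}^2/n^2\bigr).
\]
The support condition gives \(I_{2q+2}\le nI_{2q+1}\), and Lemma~\ref{lem:moments}(a) gives \(I_{q+1}^2\le4I_{2q+1}\). This proves the first assertion.

\emph{Bias.} With \(B\sim\operatorname{Bin}(n-1,u)\), we have \(ER_2=\int p(u)\{Ea_2(B)-u^{-2}\}\,du\). Now \(a_2(b)=n^2/\{b(b+1)\}\) for \(b\ge1\), and \(a_2(0)=n^2\). For all \(b\ge0\), therefore,
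\[
\frac{a_2(b)}{n^2}\ge\frac1{(b+1)(b+2)}+\frac2{(b+1)(b+2)(b+3)}.
\]
Shifting the index in the binomial sum gives
\[
E\frac1{(B+1)\cdots(B+k)}=\frac{P\{\operatorname{Bin}(n-1+k,u)\ge k\}}{n(n+1)\cdots(n+k-1)\,u^k}.
\]
For \(k=2,3\) the numerator is at least \(1-Ce^{-\mu/2}\). Hence
\[
nu^3\{Ea_2(B)-u^{-2}\}\ge-1+\frac{2n^2}{(n+1)(n+2)}-C\mu e^{-\mu/2}.
\]
Since \(n\ge\mu\), the right side is at least \(1/2\) once \(\mu\) exceeds a universal \(m_0\). Integration proves the second assertion. \qed

\section{Expanded Variance Formulas}\label{app:var}

\emph{Proof of Lemma~\ref{lem:moments}(b).} By Fubini's theorem, for \(q,r\in\{1,2\}\),
\[
\int_0^1J_q=I_q,\qquad \int_0^1J_qJ_r=\int_0^1p\,(u^{-q}J_r+u^{-r}J_q)\,du.
\]
Thus \(E\phi_q=0\). Put \(K=\int pu^{-2}J_2\,du\), and note that \(\int pu^{-2}J_1\,du=h^2/2\). Expanding the products gives
\[
E\phi_1^2=h,\qquad E\phi_1\phi_2=I_3+h^2/2,\qquad v_H=I_4+4K-h^2.
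\]
These extend the formulas of \cite{R1} to arbitrary distributions. We have \(h^2=(\int J_2)^2\le\int J_2^2=2K\). Also \(K\le I_4/2\), because \(J_2(u)\le u^{-2}/2\). Hence \(I_4\le v_H\le3I_4\). \qed

\medskip
\emph{Proof of Lemma~\ref{lem:sigma}.} The preceding formulas give
\[
\sigma^2=v_H-4hI_3+2h^3.
\]
Define
\[
g(u)=\int_0^u\frac{p(v)}{v^2}\,dv,\qquad \gamma(u)=\int_u^1\frac{1-p(v)}{v^2}\,dv=\frac1u-1-h+g(u)\ge0.
\]
The function \(g\) increases continuously from \(0\) to \(h\). We have \(I_4=\int u^{-2}\,dg\), \(I_3=\int u^{-1}\,dg\), and \(K=\int u^{-1}g\,dg\). Integrating the identity
\[
(1+\gamma-h)^2+2\gamma g=\frac1{u^2}+\frac{4g-4h}{u}+(g-2h)^2+2g^2-2(1+h)g
\]
with respect to \(dg\) gives
\begin{equation}\label{eq:sos}
\sigma^2=\int_0^1\bigl\{(1+\gamma-h)^2+2\gamma g\bigr\}\,dg.
\end{equation}

(a) Since \(1/u\ge h-g\), we have \(I_3\ge h^2/2\), and so \(\sigma^2\le v_H\le3I_4\). Next,
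\[
0\le1/u-(1+\gamma-h)=2h-g\le2h.
\]
Thus \(u^{-2}\le2(1+\gamma-h)^2+8h^2\) for all \(u\), and \(u^{-2}\le4(1+\gamma-h)^2\) when \(4hu<1\). Integration with respect to \(dg\) gives the other two inequalities.

(b) If \(h\le1\), the integrand in \eqref{eq:sos} is at least \((1-h)^2\). If \(h>1\), consider the set \(\{g\ge h/2\}\), which has \(dg\)-measure \(h/2\). On this set the first term is at least \((h-1)^2/4\) where \(\gamma\le(h-1)/2\), and the second is at least \((h-1)^2/4\) elsewhere.

(c) Choose \(w\) with \(g(w)=\eta\). Since \(\gamma\) is nonincreasing, \eqref{eq:sos} gives \(\sigma^2\ge\gamma(w)\eta^2\). Now add the two relations
\begin{align*}
\int|p-\one_{(w,1)}|u^{-2}\,du&=\eta+\gamma(w),\\
\int|\one_{(w,1)}-p^0|u^{-2}\,du&=|1/w-2|\le|h-1|+\eta+\gamma(w).
\end{align*}

If \(\sigma=0\), then (b) gives \(h=1\), and (c) with \(\eta\downarrow0\) gives \(p=p^0\). Conversely, if \(p=p^0\), then \(h=1\) and \(\gamma=0\) on \((1/2,1)\), so \eqref{eq:sos} vanishes. \qed

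\section{A Check in the No-Censoring Case}\label{app:nocens}

Without censoring, \(p=\one_{(S,1)}\) and \(n\widehat S_n\) is binomial. As noted in \cite{R1}, on \(\mathcal D_n\) we have \(\widetilde H_n=1/\widehat S_n-1\) and \(\widetilde G_n=\widehat S_n(1-\widehat S_n)\). Appendix~\ref{app:var} gives
\[
v_H=\frac{1-S}{S^3},\qquad v_G=S^4h(1-h)^2=S(1-S)(1-2S)^2,
\]
in agreement with the binomial delta method. As in Remark~\ref{rem:rates}(ii), \(L\) has order \(\min[1,\{nS(1-S)\}^{-1/2}]\), which is the order of the largest binomial atom.

Finally, let \(S=1/2+n^{-1/2}\). The influence function of \(\widetilde G_n\) is a multiple of a centered Bernoulli variable with parameter tending to \(1/2\), so it satisfies the Lindeberg condition. Nevertheless,
\[
n\{\widetilde G_n-S(1-S)\}\Rightarrow-\zeta-\zeta^2/4,\qquad \zeta\sim\mathcal N(0,1).
\]
This agrees with Theorem~\ref{thm:G}, since here \(L_G\to1/4\).

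\end{document}
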